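\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Learning Attractive Gaussian Graphical Models from $n^{1+o(1)}$ Covariance Queries without Genericity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many entries of a covariance matrix must be read to recover its sparse inverse. Known near-linear algorithms require bounded treewidth together with a genericity condition, which can fail as soon as edge weights are equal. We remove both requirements for attractive models. Every connected, well-conditioned attractive model on $n$ variables, with edge strengths bounded away from zero, can be recovered exactly from $n^{1+o(1)}$ adaptive queries in expectation. The exponent is optimal, and with mixed signs the same problem needs $\Omega(n^2)$ queries. A first phase shortens the list of possible neighbors of each vertex, using random walks on the unknown graph to locate informative columns. A second phase extracts each row of the precision matrix from a local Schur complement. As consequences, every connected bounded-degree graph can be reconstructed from $n^{1+o(1)}$ personalized PageRank scores, and every bounded-degree expander from $n^{1+o(1)}$ effective resistances.
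\end{abstract}

\begin{IEEEkeywords}
Covariance queries, effective resistance, Gaussian graphical models, graph learning, query complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{arge} networks are often modeled by Gaussian Markov random fields, whose graph is the support of the precision matrix $L=\Sigma^{-1}$. A bounded-degree model on $n$ variables has $O(n)$ parameters, yet standard learning methods begin by forming all $n^2$ covariances. Lugosi \emph{et al.}~\cite{lugosi} therefore proposed to learn $L$ through \emph{covariance queries}, each of which returns one entry $\Sigma_{ab}$ chosen by the learner. They showed that $O(n\log^5 n)$ queries suffice when the graph is connected, has bounded degree and bounded treewidth, and $\Sigma$ is \emph{generic}:
\begin{equation}
\operatorname{rank}\Sigma_{A,B}=\min\{|S|: S\text{ separates }A\text{ from }B\}
\label{eq:generic}
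\end{equation}
for all vertex sets $A,B$.

The last two restrictions exclude basic models. Lattices and expanders have large treewidth. Condition~\eqref{eq:generic} holds for almost all weights~\cite{trek}, but need not hold for equal ones. On a four-cycle with equal weights, $\Sigma_{\{1,3\},\{2,4\}}$ has rank one although no single vertex separates the two sets. Reflection symmetry has the same effect on a lattice.

Our starting point is the identity behind the decentralized Laplacian estimator of Wan and Vlaski~\cite{wan}: a row of $L$ can be read from the inverse of the covariance block on the neighborhood of that vertex. The identity needs neither small treewidth nor genericity. In their setting the neighborhoods are given. In ours they are the main unknown, and the problem becomes that of finding short supersets of them with few queries.

We solve this problem for well-conditioned \emph{attractive} models, which include the generalized graph Laplacians of~\cite{wan} with self-loops bounded away from zero. A proposed neighborhood predicts a sparse linear relation among the rows of $\Sigma$. Without genericity, a false relation may hold in nearly every column, so testing random columns is not enough. We show that a random walk on the true graph is likely enough to pass through a column that refutes many false relations at once, and that this column can be located by binary search along the trajectory.

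\subsection{Relation to Existing Studies}
\noindent\textbf{Covariance queries:}
Following~\cite{lugosi}, the works~\cite{devroye,burova} study tests for small separation number and for properties of trees. They do not reconstruct graphs of large treewidth. Our assumptions are not comparable with those of~\cite{lugosi}, which allows mixed signs and poor conditioning and also achieves near-linear running time. We allow arbitrary treewidth and arbitrary violations of~\eqref{eq:generic}. Our running time is polynomial but not subquadratic. Sample-efficient methods for attractive models, such as~\cite{kelner}, use all pairs of variables.

\textbf{Graph reconstruction from similarities:}
Hoskins \emph{et al.}~\cite{hoskins} ask what a subset of effective resistances or personalized PageRank scores reveals about a network, and give experimental evidence that it reveals much. Bennett \emph{et al.}~\cite{bennett} develop the resistance query model. They reconstruct a graph when a narrow tree decomposition is supplied, and note that otherwise no subquadratic algorithm is known for any family beyond bounded-degree trees. For the different oracle that returns shortest-path distances, the $\widetilde O(n^{3/2})$ bound of~\cite{kmz} for bounded-degree graphs was recently lowered to $n^{4/3+o(1)}$~\cite{bg}.

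\textbf{Origin of the tools:}
The local Schur complement identity used in~\cite{wan} comes from marginal likelihood estimation~\cite{meng}, and it also appears in~\cite{bennett}. Filtering candidate edges by queries to selected vertices is familiar from~\cite{kmz}, and choosing a slowly growing ball from~\cite{ap}. The stopping rules in our analysis are a form of the divisible sandpile~\cite{lp}, related to the rules of~\cite{lw}. What we add is to choose the sandpile capacities by a fixed point, and to use the resulting rules to locate informative columns.

\subsection{Summary of Contributions}
\begin{itemize}
\item \textbf{Almost-linear recovery without genericity:} We recover $L$ with zero error from $n^{1+O(1/\log\log n)}/\gamma$ expected queries, where $\gamma$ is a lower bound on the eigenvalues of the principal submatrices of $L$ of order at most $n/2$ (Theorem~\ref{thm:main}).
\item \textbf{The role of signs:} With mixed signs, $\Omega(n^2)$ queries are necessary even for constant $\gamma$ (Theorem~\ref{thm:lower}). In contrast, every connected bounded-degree attractive model is certified among all attractive models by $O(n)$ entries (Theorem~\ref{thm:cert}).
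\item \textbf{Random-walk oracles:} The bound $n^{1+o(1)}$ follows for PageRank queries on all connected bounded-degree graphs and for resistance queries on all bounded-degree expanders (Section~\ref{sec:ex}).
\end{itemize}

\subsection{Notation}
\noindent The graph $\mathcal G$ of $L$ has vertex set $\cV$ of size $n$. The neighborhood $\cN_a$ contains $a$ itself, and $e_a$ is a coordinate vector. Inequalities between vectors, matrices or measures are entrywise, except for the semidefinite order $\succeq$.

\section{Models and Proposed Algorithm}
\subsection{Attractive Models}
\noindent As in~\cite{lugosi,bennett}, queries are answered exactly. The learner knows the numbers $\kappa,\gamma\in(0,1]$ in the following assumptions.

\begin{assumption}[Attractive model]\label{as:model}
The matrix $L$ is symmetric positive definite, $\mathcal G$ is connected, $L_{aa}\le1$ for all $a$, and $L_{ab}\le-\kappa$ on every edge.
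\end{assumption}

\begin{assumption}[Small-set gap]\label{as:gap}
$L_{F,F}\succeq\gamma I$ for every $F\subseteq\cV$ with $|F|\le n/2$.
\end{assumption}

Assumption~\ref{as:gap} holds if $L\succeq\gamma I$, but it also allows $L$ to be nearly singular. We use two standard facts about positive definite matrices with nonpositive off-diagonal entries~\cite{bp}: their inverses are nonnegative, and are positive if the graph is connected.

Fix a root $r$, and put $h=\Sigma e_r>0$ and $Q=I-L\ge0$. Since $Qh=h-e_r$, every edge satisfies
\begin{equation}
\kappa\le h_a/h_b\le1/\kappa,\qquad Q_{ab}h_b/h_a\ge\alpha\triangleq\kappa^2 .
\label{eq:ratio}
\end{equation}
In particular, all degrees are at most $d\triangleq\lfloor\kappa^{-2}\rfloor$. By \emph{the walk} we mean the Markov chain given by the Doob transform
\begin{equation}
P(a,b)=Q_{ab}h_b/h_a\quad(a\ne r),\qquad P(r,r)=1 .
\end{equation}
It reaches $r$ almost surely. The normalized columns $f_x(a)\triangleq\Sigma_{ax}/h_a$ have the mean-value property
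\begin{equation}
f_x(a)=\sum_bP(a,b)f_x(b)\qquad(a\notin\{x,r\}),
\label{eq:mean}
\end{equation}
because $Q\Sigma=\Sigma-I$.

\subsection{Recovering a Row from a List}
\noindent For $K\subseteq\cV$, the Schur complement identity reads
\begin{equation}
(\Sigma_{K,K})^{-1}=L_{K,K}-L_{K,K^c}(L_{K^c,K^c})^{-1}L_{K^c,K}.
\label{eq:schur}
\end{equation}
If $\cN_a\subseteq K$, row $a$ of the last term is zero. Applying this directly to a list $C\supseteq\cN_a$ costs $|C|^2$ queries. Attractiveness makes the cost linear.

\begin{lemma}[Local recovery]\label{lem:local}
Given $C\supseteq\cN_a$, row $a$ of $L$ can be found with at most $(d^2+1)|C|$ queries.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We call this operation \emph{resolving} $a$. No vertex is resolved twice. Once $a$ is resolved, steps of the walk from $a$ need no further queries.

\subsection{Screening Phase for Candidate Edges}
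\noindent We maintain a \emph{candidate graph} $H$ on $\cV\setminus\{r\}$. Initially it joins $a$ and $b$ whenever $\kappa\le h_a/h_b\le1/\kappa$. Let $B_j(a)$ be the ball of radius $j$ in $H$, and let $C_a\triangleq B_1(a)\cup\{r\}$ be the list of $a$.

Take $b\in B_1(a)$, possibly $b=a$, and a set $S$ with $\{a,b\}\subseteq S\subseteq C_a$ and $|S|\le d+1$. The \emph{witness polytope} $\Lambda(a,b,S)$ consists of the probability vectors $\lambda$ supported in $S$ such that $\lambda(b)\ge\alpha$ and
\begin{equation}
f_x(a)=\langle\lambda,f_x\rangle
\label{eq:witness}
\end{equation}
for every $x\ne a$ for which all of $\Sigma_{S,x}$ has been queried.

To \emph{prune} $H$, we delete an edge $\{a,b\}$ if, for either ordering of its ends, all polytopes $\Lambda(a,b,S)$ are empty, or $a$ is resolved and $b\notin\cN_a$. We repeat until nothing changes. By \eqref{eq:ratio} and \eqref{eq:mean}, $P(a,\cdot)$ is a witness for every true edge of $H$ at $a$. Hence $C_a\supseteq\cN_a$ at all times.

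A \emph{chain} of length $j$ is a sequence $(a_0,\dots,a_j;S_1,\dots,S_j)$ for which every $\Lambda_i=\Lambda(a_{i-1},a_i,S_i)$ is nonempty. Its weight is $2^{\sum_i\dim\Lambda_i}$. Since $e_a\in\Lambda(a,a,\{a\})$, after pruning the chains of length $j$ from $a$ end exactly at the vertices of $B_j(a)$. At the start of each round we fix a representative point in every nonempty polytope. With representatives $\lambda_i\in\Lambda_i$, the \emph{defect set} of a chain is
\begin{equation}
D\triangleq\{x\in\cV: f_x(a_{i-1})\ne\langle\lambda_i,f_x\rangle\text{ for some }i\}.
\end{equation}
Membership of one vertex in $D$ can be tested with $j(d+1)$ queries. Note that $r\notin D$, because $f_r\equiv1$.

Algorithm~\ref{alg} uses the parameters
\begin{equation}
\begin{aligned}
J&=\lceil\tfrac14\log_2\ln n\rceil, & g&=n^{1/J},\\
m&=\lceil3\log_2n\rceil, & \beta&=1/\ln n .
\end{aligned}
\end{equation}
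A vertex $a\neq r$ is \emph{long} if $|B_1(a)|>g^7$, and \emph{short} otherwise. Within a round, all lists and balls refer to the start of that round.

\begin{algorithm}[t]
\caption{Recovery from Covariance Queries}\label{alg}
\begin{algorithmic}[1]
\STATE Query column $r$. Resolve $r$ with the list $\cV$. Initialize and prune $H$.
\STATE \textsc{Phase I (Screening)}
\WHILE{some vertex is long}
\STATE Choose a long vertex $c$ that maximizes $|C_c|\,h_c^{\beta}$.
\STATE Choose $\rho\in\{1,4,\dots,4^{J-1}\}$ with $|B_{4\rho}(c)|\le g|B_\rho(c)|$. Put $U=B_\rho(c)$, $Z=B_{4\rho}(c)$, $N=|Z|$ and $j=2\rho$.
\STATE Draw $a_0$ uniformly from $U$, then $a_j$ uniformly from $B_j(a_0)$, then a chain from $a_0$ to $a_j$ in proportion to its weight. Let $D$ be its defect set.
\STATE Draw $X_0$ from $\{a_0,a_j\}$ by a fair coin. Simulate $2^{m+1}$ steps $X_1,X_2,\dots$ of the walk, resolving each vertex before leaving it. Stop early if the lists of the long vertices so resolved would exceed total size $g^2N/\gamma$.
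\STATE Draw $s$ uniformly from $\{0,\dots,2^m-1\}$. Put $k=0$.
\FOR{$i=m,m-1,\dots,0$}
\STATE Probe the time $t=k+2^i-s$. If $t<0$, or if $X_t$ was simulated and lies in $D$, replace $k$ by $k+2^i$.
\ENDFOR
\STATE Let $\mathcal X$ be the set of simulated vertices at the probed times and at time $k-s$. Query $\Sigma_{Z,\mathcal X}$.
\STATE Resolve $a_0,\dots,a_j$. Prune $H$.
\ENDWHILE
\STATE \textsc{Phase II (Local recovery)}
\STATE Resolve every remaining vertex $a$ with the list $C_a$.
\STATE \textbf{Return} the rows of $L$.
\end{algorithmic}
\end{algorithm}

A suitable radius $\rho$ exists, since otherwise $|B_{4^J}(c)|>g^J=n$. Every chain that can be drawn has its vertices in $B_{3\rho}(c)$, and its sets $S_i$ in $Z\cup\{r\}$. The factor $h_c^\beta$ gives priority to vertices strongly correlated with the root, so that lists tend to be shorter in the direction in which the walk drifts.

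\section{Query Complexity Analysis}
\noindent We regard $\kappa$ as fixed. We may assume that $\gamma\ge1/n$ and that $n$ exceeds a constant depending on $\kappa$, since otherwise querying all of $\Sigma$ meets the claimed bound. We have $j\le2\sqrt{\ln n}$ and $g=\exp(\Theta(\ln n/\ln\ln n))$, so
\begin{equation}
\alpha^{-j},\ (d+2)^j,\ m,\ \ln n\ =\ g^{o(1)} .
\label{eq:small}
\end{equation}
Any fixed product of these quantities and constants is therefore at most $g$. We use this without further comment.

\subsection{Locating an Informative Column}
\noindent Consider one round of Phase~I, and condition on everything before it. The first lemma shows that a chain couples the walks from its two ends, even if all its edges are false.

\begin{lemma}[Exit distributions]\label{lem:exit}
Fix a chain with defect set $D$. Let $\omega_z$ be the distribution of the first vertex outside $D$ visited by the walk from $z$, time zero included. Then $\omega_{a_0}\ge\alpha^j\omega_{a_j}$.
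\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The second lemma stops the walks from different vertices while they are still mostly apart, but at positions that are already dominated by a single distribution.

\begin{lemma}[Balanced stopping rules]\label{lem:stop}
Let $Z\subseteq\cV\setminus\{r\}$ be nonempty and $\theta\in(0,1)$. There are a probability vector $\mu$ and functions $q_a:\cV\to[0,1]$, $a\in Z$, with $q_a(r)=1$ and the following properties. Stop the walk from $a$ with probability $q_a(y)$ at each visit to $y$. Let $\sigma_a$ be the stopping time, $\nu_a$ the law of $X_{\sigma_a}$, and $F_a=\{y:q_a(y)<1\}$. Then:
\begin{enumerate}
\item $\nu_a(y)\le\mu(y)/\theta$ for all $y\ne r$;
\item $|F_a|\le2\theta n$;
\item each vertex lies in at most $2\theta|Z|$ of the sets $F_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

These rules depend on the unknown matrix and are used only in the analysis. Call a vertex $x$ \emph{heavy} if $\PP(x\in D)\ge g^{-6}$ for the random chain of the round, and \emph{light} otherwise.

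\begin{lemma}[Search along the walk]\label{lem:heavy}
With probability at least $1/g$, the set $\mathcal X$ contains a heavy vertex.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The reason is as follows. By Lemma~\ref{lem:exit}, walks that leave $D$ have partly merged, and by Lemma~\ref{lem:stop} they rarely merge before stopping. So the walk often stays in $D$ until it stops. From then on its position is dominated by a distribution that does not depend on the chain, and it is unlikely to be found at a light vertex of $D$. Binary search thus either meets a heavy vertex early or converges to the stopping time.

\subsection{Total Number of Queries}
\noindent Let $W_j(a,b)$ be the total weight of the chains of length $j$ from $a$ to $b$. We measure progress by
\begin{equation}
\begin{aligned}
\Psi_j(a)&\triangleq\sum_{b\in B_j(a)}\bigl(1+\ln W_j(a,b)\bigr),\\
\Phi&\triangleq\sum_{a\ne r}\ \sum_{i=0}^{J-1}\ln\Psi_{2\cdot4^i}(a).
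\end{aligned}
\end{equation}

\begin{lemma}[Progress per round]\label{lem:progress}
The potential satisfies $0\le\Phi\le gn$ and never increases. A round decreases it by at least $N/(2g^{16})$ in conditional expectation.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}[Almost-linear recovery]\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:gap}, $L$ can be recovered exactly, with probability one, using an expected number of queries
\begin{equation}
O_\kappa\bigl(g^{20}n/\gamma\bigr)=n^{1+O(1/\log\log n)}/\gamma .
\end{equation}
For fixed $\kappa$, the expected running time is polynomial in $n$ when operations on real numbers have unit cost.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The exponent one cannot be lowered. On a path with equal weights and $n\ge4$, an algorithm that leaves two vertices untouched cannot tell whether their labels were exchanged, so at least $(n-1)/2$ queries are needed.

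\subsection{The Role of Attractiveness}
\noindent Conditioning and connectivity alone do not replace genericity.

\begin{theorem}[Mixed signs]\label{thm:lower}
Replace $L_{ab}\le-\kappa$ by $|L_{ab}|\ge\kappa$ in Assumption~\ref{as:model}. For some absolute constant $\kappa>0$, any algorithm that recovers $\mathcal G$ with probability at least $2/3$ needs $n(n-7)/6$ queries in expectation on some input. This holds even if degrees are bounded, $\frac3{13}I\preceq L\preceq I$, and all entries of $\Sigma$ are positive.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The hard instances differ from a fixed model in a single covariance, so even confirming a correct guess takes quadratically many queries. Among attractive models, the local blocks of~\cite{wan} and one more column always confirm a guess.

\begin{theorem}[Local certificate]\label{thm:cert}
Let $L$ and $\widehat L$ be positive definite with nonpositive off-diagonal entries. Suppose that $\widehat L$ has a connected graph, with neighborhoods $\widehat\cN_a$. If $L^{-1}$ and $\widehat L^{-1}$ agree on one column and on every block $\widehat\cN_a\times\widehat\cN_a$, then $L=\widehat L$.
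\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

If $\widehat L$ has maximum degree $\Delta$, this check takes $O(\Delta^2n)$ queries. It needs no bound on the weights, the conditioning, or the degrees of $L$.

\section{Examples}\label{sec:ex}
\noindent Let $\mathcal G$ be any connected unweighted graph of bounded maximum degree $\Delta$, with adjacency matrix $A$, degree matrix $D_{\mathcal G}$, and combinatorial Laplacian $L_{\mathcal G}=D_{\mathcal G}-A$.

\subsection{Generalized Laplacians}
\noindent The precision matrix $L_{\mathcal G}+I$, used in the topology experiments of~\cite{wan}, satisfies both assumptions after division by $\Delta+1$, with $\kappa=\gamma=1/(\Delta+1)$. So $n^{1+o(1)}$ covariance queries determine it. The same holds for any edge weights and self-loops that lie between two positive constants.

\subsection{Personalized PageRank}
\noindent With restart probability $\eta\in(0,1)$, the score of $b$ from $a$ is $p_a(b)=\eta\,[(I-(1-\eta)D_{\mathcal G}^{-1}A)^{-1}]_{ab}$. The matrix
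\[
L=I-(1-\eta)D_{\mathcal G}^{-1/2}AD_{\mathcal G}^{-1/2}
\]
has $\Sigma_{ab}=\sqrt{p_a(b)p_b(a)}/\eta$, $\kappa=(1-\eta)/\Delta$ and $\gamma=\eta$. For fixed $\eta$, every such graph is therefore reconstructed from $n^{1+o(1)}$ scores.

\subsection{Effective Resistances}
\noindent Let $\varrho$ denote effective resistance and put $L=(L_{\mathcal G}+e_re_r^\top)/(\Delta+1)$. Then
\[
\frac{\Sigma_{ab}}{\Delta+1}=1+\frac{\varrho(a,r)+\varrho(b,r)-\varrho(a,b)}2 .
\]
If $\lambda_2$ is the second smallest eigenvalue of $L_{\mathcal G}$ and $v$ has at most $n/2$ nonzero entries, then
\[
v^\top L_{\mathcal G}v\ge\lambda_2\bigl(\|v\|^2-(\mathbf 1^\top v)^2/n\bigr)\ge\lambda_2\|v\|^2/2 .
\]
Theorem~\ref{thm:main} gives $n^{1+o(1)}/\lambda_2$ resistance queries, which is almost linear on every expander. Theorem~\ref{thm:cert} verifies any connected bounded-degree graph with $O(n)$ resistance queries. The linear equality test of~\cite{bennett} allows any degrees but assumes that one graph is a subgraph of the other.

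\section{Conclusion}
\noindent Local Schur complements remain useful when the neighborhoods are unknown. Combined with screening guided by a random walk, they determine the covariance query complexity of connected, well-conditioned attractive models with edge strengths bounded below, up to a factor $n^{o(1)}$.

The guarantee is asymptotic, and its $o(1)$ term decays slowly. The algorithm relies on exact answers, and we make no claim for noisy ones. For resistance queries the bound deteriorates with $\lambda_2$, so we do not obtain almost-linear reconstruction of graphs with sparse cuts from that oracle.

\appendix
\section*{Proof of Lemma~\ref{lem:local}}
\noindent Start with $K=\{a\}$. For the current $K\subseteq C$, put $u=\Sigma_{\cV,K}(\Sigma_{K,K})^{-1}e_a$. Its entries on $C$ are computed from $\Sigma_{C,K}$. While $u$ is nonzero on $C\setminus K$, add to $K$ a vertex of $C\setminus K$ that maximizes $u_y/h_y$.

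By construction $u=e_a$ on $K$ and $Lu=0$ off $K$. Hence
\begin{equation}
u_{K^c}=-(L_{K^c,K^c})^{-1}L_{K^c,a}\ge0 .
\label{eq:extension}
\end{equation}
This vector is zero if $\cN_a\subseteq K$, and is positive at every neighbor of $a$ outside $K$. So the procedure stops exactly when $\cN_a\subseteq K$, and \eqref{eq:schur} then gives the row.

To count the steps, let $M>0$ be the maximum of $u_y/h_y$ over all $y\notin K$. For such $y$,
\[
\frac{u_y}{h_y}=\sum_z\frac{Q_{yz}h_z}{h_y}\cdot\frac{u_z}{h_z},
\]
with nonnegative coefficients of sum at most one. If $y\notin\cN_a$ attains $M$, then all its neighbors attain $M$ and lie outside $K$. This propagates through the component of $y$ in $\mathcal G-\cN_a$ and, by connectivity, to a neighbor of $a$. Consequently $M$ is always attained in $C\setminus K$. Moreover, each added vertex is either a neighbor of $a$ or the first vertex taken from its component of $\mathcal G-\cN_a$. There are at most $d(d-1)$ components, so $|K|\le d^2+1$.

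\section*{Proof of Lemma~\ref{lem:exit}}
\noindent Let $\mathcal H$ be the space of functions $\varphi$ with $\varphi=P\varphi$ on $D$. Since $r\notin D$, the walk leaves $D$ almost surely. Thus $\varphi\in\mathcal H$ is determined by its values off $D$, and $\dim\mathcal H\le|D^c|$. The functions $f_x$ with $x\notin D$ belong to $\mathcal H$ by \eqref{eq:mean}, and they are linearly independent because $\Sigma$ is invertible. They form a basis.

By the definition of $D$, each basis function satisfies $\varphi(a_{i-1})=\langle\lambda_i,\varphi\rangle$. Hence so does every $\varphi\in\mathcal H$. Taking $\varphi(z)=\omega_z(y)$ gives
\[
\omega_{a_{i-1}}(y)=\sum_z\lambda_i(z)\omega_z(y)\ge\alpha\,\omega_{a_i}(y).
\]
Combine these inequalities for $i=1,\dots,j$.

\section*{Proof of Lemma~\ref{lem:stop}}
\noindent For any family $q=(q_a)_{a\in Z}$ with $q_a(r)=1$, let $v_a(y)$ be the expected number of times $t\le\sigma_a$ with $X_t=y$:
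\[
v_a^\top=e_a^\top\bigl(I-\operatorname{diag}(1-q_a)P\bigr)^{-1}.
\]
The inverse exists because the walk reaches $r$ and stops there. Thus $v_a$ is continuous in $q$, and so are the probability vectors
\[
\nu_a(y)=q_a(y)v_a(y),\qquad
\mu(y)=\frac1{2n}+\frac1{2|Z|}\sum_{a\in Z}\nu_a(y).
\]
Define a continuous map of the cube $[0,1]^{Z\times(\cV\setminus\{r\})}$ into itself by
\[
q'_a(y)=\frac{\mu(y)}{\max\{\mu(y),\,\theta v_a(y)\}} .
\]
By Brouwer's theorem it has a fixed point. There, $\nu_a(y)=\min\{v_a(y),\mu(y)/\theta\}$ for $y\ne r$, which is property~1. On $F_a$ we have $\nu_a(y)=\mu(y)/\theta$. Together with $\mu(y)\ge1/(2n)$ this gives property~2. Together with $\sum_a\nu_a(y)\le2|Z|\mu(y)$ it gives property~3.

\section*{Proof of Lemma~\ref{lem:heavy}}
\noindent Apply Lemma~\ref{lem:stop} to the set $Z$ of the round, with $\theta=g^{-4}$. The resulting rules and $\mu$ do not depend on the sampled chain. Extend the simulated trajectory to an infinite one. Let $\sigma$ be its stopping time under the rule $q_{X_0}$, using independent auxiliary coins.

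\paragraph{The walk often stays in $D$ until it stops}
Fix the chain and write $a=a_0$, $b=a_j$. Let $\tau$ be the first time outside $D$. For $z\in\{a,b\}$ put
\[
\epsilon_z=\PP_z(\sigma_z<\tau),\qquad
\omega'_z(y)=\PP_z(X_\tau=y,\ \sigma_z\ge\tau).
\]
The measure $\omega_z-\omega'_z$ is nonnegative with mass $\epsilon_z$. By Lemma~\ref{lem:exit}, $\omega\triangleq\min\{\omega'_a,\omega'_b\}$ has mass at least $\alpha^j-\epsilon_a-\epsilon_b$.

For $z\in Z$ define $T_z=\{z\}\cup\bigcup_{y\in F_z}\cN_y$. The walk from $z$ lies in $T_z$ at all times up to and including $\sigma_z$. Hence $\omega$ is supported in $T_a\cap T_b$. From a vertex $y$ of this set, run one walk and apply both stopping rules to it. Before either rule stops it, it is in $F_a\cap F_b$. When the first rule stops it, it is still in $T_a\cap T_b$. Therefore
\[
\PP_y(X_{\sigma_a}\in T_b)+\PP_y(X_{\sigma_b}\in T_a)\ge1 .
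\]
Integrating against $\omega$ and using the strong Markov property at $\tau$ yields
\begin{equation}
\nu_a(T_b)+\nu_b(T_a)\ge\alpha^j-\epsilon_a-\epsilon_b .
\label{eq:overlap}
\end{equation}

Now average over the chain. Since $B_j(a_0)\supseteq U$, each ordered pair of endpoints has probability at most $|U|^{-2}\le g^2/N^2$. By property~3, each vertex lies in at most $1+2(d+1)\theta N$ of the sets $T_z$. As $N>g^7$,
\[
\EE\,\nu_a(T_b)\le g^2\bigl(1/N+2(d+1)\theta\bigr)\le1/g ,
\]
and likewise for $\EE\,\nu_b(T_a)$. Since $\alpha^j\ge8/g$, \eqref{eq:overlap} gives $\EE(\epsilon_a+\epsilon_b)\ge6/g$. The starting point is chosen by a fair coin, so
\begin{equation}
\PP(X_0,\dots,X_\sigma\in D)\ge3/g .
\label{eq:stay}
\end{equation}

\paragraph{The simulation reaches the stopping time}
Fix $X_0=z$ and put $F=F_z$. If $z\notin F$ then $\sigma=0$ and there is nothing to prove. Otherwise, $r\notin F$ and $|F|\le n/2$. The symmetric nonnegative matrix $Q_{F,F}$ has norm equal to its largest eigenvalue, which is at most $1-\gamma$ by Assumption~\ref{as:gap}. Write $w_t(x)=[(Q_{F,F})^t]_{zx}$. Then
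\begin{gather}
\PP(t<\sigma,\ X_t=x)\le w_t(x)h_x/h_z,\label{eq:kernel}\\
\sum_xw_t(x)\le\sqrt n\,e^{-\gamma t},\qquad
\sum_xw_t(x)h_x/h_z\le1 .\notag
\end{gather}
H\"older's inequality gives
\begin{align*}
\EE\bigl[(h_z/h_{X_t})^\beta;\,t<\sigma\bigr]
&\le\sum_xw_t(x)(h_x/h_z)^{1-\beta}\\
&\le\bigl(\sqrt n\,e^{-\gamma t}\bigr)^\beta .
\end{align*}
The sum over $t\ge0$ is at most $4\ln n/\gamma$. By \eqref{eq:ratio}, the term at time $\sigma$ is at most $1/\kappa$ times its predecessor, or equals one if $\sigma=0$. Hence
\begin{equation}
\EE\sum_{t\le\sigma}(h_z/h_{X_t})^\beta\le\frac{9\ln n}{\kappa\gamma}.
\label{eq:length}
\end{equation}

The vertex $z$ is within distance $3\rho$ of $c$ in $H$, so $(h_c/h_z)^\beta\le\kappa^{-3\rho\beta}\le\kappa^{-3}$. By the choice of $c$, every long vertex $y$ has
\[
|C_y|\le|C_c|(h_c/h_y)^\beta\le2N\kappa^{-3}(h_z/h_y)^\beta .
\]
By \eqref{eq:length}, the lists of the long vertices visited up to time $\sigma$ have expected total size at most $gN/(2\gamma)$. By Markov's inequality, they exceed the budget with probability at most $1/(2g)$.

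Also $h_x/h_z\le\kappa^{-n}$ for all $x$, so \eqref{eq:kernel} gives $\PP(\sigma>t)\le\sqrt n\,\kappa^{-n}e^{-\gamma t}$. Since $\gamma\ge1/n$ and $2^m\ge n^3$, we get $\PP(\sigma\ge2^m)\le1/(2g)$.

\paragraph{Later probes avoid the light vertices of $D$}
Fix an integer $o\ge0$. The root is absorbing. By property~1, given the chain and $X_0$, the probability that $X_{\sigma+o}=x$ is therefore at most $(\mu P^o)(x)/\theta$ for every $x\ne r$. Since $r\notin D$,
\begin{align}
&\PP(X_{\sigma+o}\text{ is light and lies in }D)\notag\\
&\qquad\le g^4\sum_{x\text{ light}}(\mu P^o)(x)\,\PP(x\in D)\le g^{-2}.
\label{eq:light}
\end{align}
For $0\le i\le m$ put $o_i=2^i-((\sigma+s)\bmod2^i)$. The residue $(\sigma+s)\bmod2^m$ is uniform and independent of the chain, the trajectory and $\sigma$. So \eqref{eq:light} also holds with $o=o_i$. Except with probability $(m+2)g^{-2}\le1/g$, none of $X_\sigma,X_{\sigma+o_0},\dots,X_{\sigma+o_m}$ is a light vertex of $D$.

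\paragraph{The search succeeds}
With probability at least $3/g-1/(2g)-1/(2g)-1/g=1/g$, the event in \eqref{eq:stay} occurs and none of the three failures above does. Assume this.

Compare the search with an ideal one that accepts a time $t$ exactly when $t\le\sigma$. The ideal search reads the binary digits of $\sigma+s<2^{m+1}$ and ends with $k-s=\sigma$. If it rejects at step $i$, the probed time is $\sigma+o_i$.

The actual search accepts every time $t\le\sigma$. If the two searches differ, then at their first difference the actual one probes some $X_{\sigma+o_i}\in D$. This vertex is heavy and belongs to $\mathcal X$. If they never differ, then $\mathcal X$ contains $X_\sigma$, which lies in $D$ and is therefore heavy.

\section*{Proof of Lemma~\ref{lem:progress}}
\noindent Edges of $H$ are only deleted, and polytopes are only deleted or intersected with hyperplanes. So $\Phi$ never increases. For $b\in B_j(a)$ we have $1\le W_j(a,b)\le(2^dn^{d+1})^j$. Hence
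\begin{equation}
1\le\Psi_j(a)\le g\,|B_j(a)|,
\label{eq:psi}
\end{equation}
and $0\le\Phi\le nJ\ln(gn)\le gn$.

Call a chain \emph{refuted} in the round if it ceases to exist or one of its representatives leaves its polytope. Let $p$ be the total probability of the refuted chains under the sampling distribution of the round.

\paragraph{Refutation lowers the potential}
A hyperplane that excludes a point of a polytope lowers its dimension or empties it. So a refuted chain loses at least half its weight. If a fraction $p_{ab}$ of $W_j(a,b)$ is refuted, the term of $b$ in $\Psi_j(a)$ falls by at least $p_{ab}/2$. This includes the case in which the term disappears.

Let $p_a$ be the average of $p_{ab}$ over $b\in B_j(a)$. By \eqref{eq:psi}, $\ln\Psi_j(a)$ falls by at least $p_a/(2g)$. Summing over $a\in U$, the potential falls by at least $p|U|/(2g)\ge pN/(2g^2)$. It remains to show that $\EE p\ge g^{-14}$.

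\paragraph{One vertex carries many false steps}
Suppose that some $x$ and $i<j$ satisfy
\[
\PP(a_i=x,\ a_{i+1}\notin\cN_x)>g^{-7}.
\]
With probability greater than $g^{-7}$ the sampled chain contains $x$. The round then resolves $x$ and refutes all chains in this event. Hence $\EE p\ge g^{-14}$.

\paragraph{No such vertex exists}
Put $t_i=\max_x\PP(a_i=x)$. Then $t_j\le1/|U|\le g^{-7}$ and $t_i\le g^{-7}+(d+1)t_{i+1}$. By induction, $t_i\le(d+2)^{j-i}g^{-7}$. So any given vertex is among $a_0,\dots,a_{j-1}$ with probability at most $j(d+2)^jg^{-7}\le g^{-6}/2$.

By Lemma~\ref{lem:heavy}, with probability at least $1/g$ the round queries $\Sigma_{Z,x}$ for a heavy $x$. The entry $\Sigma_{rx}$ is already known. Equation~\eqref{eq:witness} then refutes every chain of the distribution with $x\in D\setminus\{a_0,\dots,a_{j-1}\}$. These chains have probability at least $g^{-6}/2$. Hence $\EE p\ge g^{-7}/2\ge g^{-14}$.

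\section*{Proof of Theorem~\ref{thm:main}}
\noindent The lists always contain the true neighborhoods, so every returned row is correct by Lemma~\ref{lem:local}. The initialization and all resolutions of short vertices, in either phase, cost $O(d^2g^7n)$ queries in total.

In one round, the remaining queries are as follows. The simulation uses at most $(d^2+1)g^2N/\gamma$. The membership tests use at most $(m+1)j(d+1)$. The block $\Sigma_{Z,\mathcal X}$ has at most $(m+2)N$ entries. Resolving the chain uses at most $(j+1)(d^2+1)(N+1)$. The sum is at most $g^3N/\gamma$.

By Lemma~\ref{lem:progress}, this is at most $2g^{19}/\gamma$ times the conditional expected decrease of $\Phi$. The total decrease is at most $gn$, so Phase~I uses at most $2g^{20}n/\gamma$ such queries in expectation. The same argument bounds the expected number of rounds by $2g^{17}n$. In particular, the algorithm halts almost surely.

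There are $n^{O(d)}$ polytopes, each in at most $d+1$ variables. Chains are sampled by dynamic programming over their length, and a simulation has $O(n^3)$ steps. Each round therefore takes polynomial time for fixed $\kappa$.

\section*{Proof of Theorem~\ref{thm:lower}}
\noindent Let $L_0=\frac12I-\frac18A$, where $A$ is the adjacency matrix of the $n$-cycle, and let $\ell_a=L_0e_a$. The matrix $\Sigma_0=L_0^{-1}$ has positive entries and eigenvalues in $[\frac43,4]$. For each of the $n(n-7)/2$ pairs at distance at least four, put
\[
\Sigma^{ab}=\Sigma_0+\tfrac13(e_ae_b^\top+e_be_a^\top).
\]
Its eigenvalues lie in $[1,\frac{13}3]$. By the Woodbury identity, its inverse is
\[
L_0+\tfrac2{35}(\ell_a\ell_a^\top+\ell_b\ell_b^\top)
-\tfrac{12}{35}(\ell_a\ell_b^\top+\ell_b\ell_a^\top).
\]
The graph of this matrix contains the cycle and the edge $\{a,b\}$, and differs from the cycle only among six vertices. Its entries come from a fixed finite set, which provides $\kappa$.

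With the same random choices, runs on $\Sigma_0$ and $\Sigma^{ab}$ coincide unless the pair $\{a,b\}$ is queried. The correct outputs differ. So on input $\Sigma_0$, each of these pairs is queried with probability at least $1/3$. Sum over the pairs.

\section*{Proof of Theorem~\ref{thm:cert}}
\noindent Put $Y=L^{-1}\widehat L$, and fix $a$. Let $u=Ye_a$ and $K=\widehat\cN_a$. The vector $Lu=\widehat Le_a$ is supported in $K$. Since the two inverses agree on $K\times K$, we have $u=e_a$ on $K$. Equation~\eqref{eq:extension} then gives $u\ge0$. So $Y$ is nonnegative with unit diagonal.

Let $r$ index the common column, and put $\widehat h=\widehat L^{-1}e_r>0$. Then $Y\widehat h=L^{-1}e_r=\widehat h$. The nonnegative matrix $Y-I$ annihilates a positive vector, so $Y=I$.

\end{document}
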